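\documentclass[review]{elsarticle}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage[margin=2cm,nohead]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\begin{frontmatter}

\title{When Relaying Alone Stabilizes Slotted ALOHA with MPR Capabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When users with a fixed transmission probability reach a common destination with equal mean power, the throughput collapses as their number grows. We ask whether plain relaying can prevent this, with no backoff and no control of the transmission probability. The users are spread uniformly over a $d$-dimensional cube, and the links between them have Rayleigh fading and power-law path loss with exponent $\alpha$. For an infinite population, no finite set of dedicated relays gives stability at any positive arrival rate. We then let a backlogged user store the failed packets of users in its cell that became backlogged later. If $\alpha>d$ and the transmission probability is small enough, this rule is stable at any given rate below the throughput of optimally controlled ALOHA. The mean backlog is bounded uniformly over all large grid populations and the infinite population. If $\alpha=d$, a rule that knows which users are backlogged stabilizes the infinite population at the same rates. If $\alpha<d$, no relaying rule stabilizes it at any positive rate. Together with a matching upper bound, this determines the maximum stable throughput of relaying among users, in the limit of small transmission probability, for every $\alpha$ and $d$.
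\end{abstract}

\begin{keyword}
Relay \sep MPR \sep Slotted ALOHA \sep Stability \sep Path Loss
\end{keyword}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

In this work we ask whether relaying can keep a random access network stable however many users it has. The question comes from the study of Pappas, Ephremides and Traganitis~\cite{PET}. There, $N$ users transmit with a fixed probability $q$, a half-duplex relay stores the packets that the destination misses, and both receivers have multi-packet reception (MPR) capability. The relay can raise the aggregate throughput considerably. Still, the throughput peaks at an optimum number of users and then tends to zero. The authors suggest using this number to divide a large population among several relays, and they list relays with packets of their own as a subject for future work. We show that a combination of these two ideas can remove the collapse.

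Cooperation at the network layer was studied in~\cite{Sadek} for a dedicated relay and in~\cite{Rong} for ordered users that relay for one another. The model of~\cite{PET} has been extended to a full-duplex relay~\cite{FD}, to two relays with clustered users~\cite{TwoRelay}, and to two adaptive relays~\cite{DP}. These works treat a fixed finite population.

For an infinite population, the known remedies act on the transmission times. Suppose that the destination decodes $C_k$ packets on average when $k$ are sent. Ghez, Verd\'u and Schwartz showed that the stability threshold of ALOHA with a fixed $q$ is $\lim_k C_k$~\cite{GVS88}, which is zero in our setting. They also showed that optimal control of $q$ raises the threshold to $\sup_x e^{-x}\sum_k C_kx^k/k!$~\cite{GVS89}. We denote this value by $\lambda^*$. On the collision channel $\lambda^*=1/e$, and backoff is no substitute for such control. Aldous proved that binary exponential backoff is unstable at every positive rate~\cite{Aldous}, and Goldberg and Lapinskas recently proved the same for all backoff protocols~\cite{GL}. In those results the users cannot pass packets to one another.

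The closest mechanism to ours is that of Fineman, Gilbert, Kuhn and Newport~\cite{FGKN}. They solve a one-shot contention problem in the plane, for path loss exponents above two, by letting nodes transmit with a constant probability and withdraw when they hear another node. We borrow their observation that short links survive heavy contention, and their device of sorting nodes by distance scale. In their problem there are no arrivals, and a node that withdraws leaves no packet behind. Spatial random access with arrivals is studied in~\cite{BFS,FTG}. The stable protocols there adjust the transmission probability, and in~\cite{FTG} one success removes all nearby messages. In our model every packet must be decoded individually by the destination, each transmission moves at most one packet, and $q$ never changes.

We place the users uniformly in a $d$-dimensional cube. The links between them have Rayleigh fading and path loss $r^{-\alpha}$, and all users have the same mean gain to the destination. We divide the cube into cells. Under the \emph{seniority rule}, a packet that the destination misses is taken over by a user of the same cell that has decoded it and has been backlogged for longer than the sender. Our results are the following.
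\begin{itemize}
\item If $\alpha>d$, then for every $q\in(0,1)$ the seniority rule supports a positive arrival rate that does not depend on the number of users (Theorem~\ref{th:one}).
\item If $\alpha>d$ and $\lambda<\lambda^*$, then for all small $q$ the seniority rule with suitable cells supports the rate $\lambda$. The mean backlog is bounded uniformly over all large grid populations and the infinite population (Theorem~\ref{th:main}). No relaying among users can do better as $q\to0$ (Proposition~\ref{pr:upper}).
\item If $\alpha=d$, as for free-space propagation in the plane, the infinite population is stable at the same rates for small $q$, under a rule that needs to know which users are backlogged (Theorem~\ref{th:crit}).
\item If $\alpha<d$, the infinite population is unstable at every positive rate under every relaying rule. The same holds for every $\alpha$ if only finitely many dedicated nodes may relay (Theorem~\ref{th:unstable}).
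\end{itemize}
To our knowledge, it was not known that relaying can stabilize infinite-population ALOHA at any positive rate.

The reason is that interference depends on the number of non-empty queues and not on their lengths. Relaying merges queues, and so it can bring the number of contenders back to the optimum. The difficulty is that a packet may need many hops, each hop may be blocked by the congestion that it should relieve, and new packets keep arriving. We overcome this with weights for which a fixed share of the total weight is unblocked in \emph{every} configuration when $\alpha>d$ (Lemma~\ref{le:key}).

The model is given in Section~\ref{sec:model} and the analysis in Section~\ref{sec:analysis}. Section~\ref{sec:num} evaluates the throughput for parameters taken from~\cite{PET}, and Section~\ref{sec:concl} concludes.

\section{System Model}
\label{sec:model}

\subsection{Network Model}

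The users lie in $[0,1)^d$, $d\ge1$, and have infinite buffers. Time is slotted and the total arrival rate is $\lambda>0$ packets per slot. We treat two populations together.
\begin{itemize}
\item If $N<\infty$, then $N$ is a $d$-th power and the users sit at the centers of $N$ congruent subcubes. In each slot each user receives a packet with probability $\lambda/N<1$, independently. We let $\mu$ be the uniform distribution on the users.
\item If $N=\infty$, then $\mu$ is Lebesgue measure on $[0,1)^d$. The arrivals of a slot form a Poisson process of intensity $\lambda\mu$, and each packet comes with a new user.
\end{itemize}
Arrivals in different slots are independent. A user is \emph{backlogged} in a slot if its queue is non-empty when the slot begins. Each backlogged user transmits its first packet with probability $q\in(0,1)$, independently. A packet that arrives at an empty user is transmitted at once, as in~\cite{GVS88}. A packet that arrives at a backlogged user joins its queue. A user cannot receive while it transmits.

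A packet decoded by the destination leaves the network. Otherwise a \emph{relaying rule} may move it to one of the backlogged users that decoded it. If it is not moved, it stays with its sender. A general rule may use the whole history of the network, but it has no control over who transmits. As in~\cite{PET}, acknowledgements take no time and are never lost. We assume that they also settle which of several decoders keeps a packet.

We order the backlogged users from \emph{oldest} to \emph{youngest} by the first slot of their current run of backlogged slots. Ties are broken by the lexicographic order of the positions. An empty user that transmits a new packet is younger than all backlogged users.

We divide $[0,1)^d$ into $M=m^d$ congruent half-open cubes, called \emph{cells}. For $k\ge0$ we divide each cell into $2^{kd}$ half-open \emph{$k$-cubes} of side $s_k=2^{-k}/m$. We study two rules. In both, a packet that the destination misses goes to the oldest \emph{eligible} user that decoded it, if there is one.
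\begin{itemize}
\item \emph{Seniority rule.} A backlogged user is eligible if it is in the sender's cell and is older than the sender. A receiver can check this from a packet header.
\item \emph{Ancestor rule.} A user other than the sender is eligible if, for some $k$, it is the oldest backlogged user in the sender's $k$-cube. We use this rule only for $\alpha=d$.
\end{itemize}
Under either rule, the ordered list of backlogged users, with their positions and queue lengths, is a Markov chain.

The network starts empty. It is \emph{stable} if the expected time until it is empty again is finite. If $L(t)$ is the number of packets at the start of slot $t$, the mean backlog is
\[
\overline Q=\limsup_{t\to\infty}\frac1t\sum_{s\le t}\E L(s).
\]
In a stable network with $\overline Q<\infty$, the mean delay is finite by Little's law.

\subsection{Physical Layer Model}

We use the channel of~\cite{PET}. Fading is Rayleigh and independent over links and slots, and a packet is decoded when its signal to interference plus noise ratio reaches a threshold. We identify users with their positions. The mean power that $v$ receives from $u$ is $|u-v|^{-\alpha}$, where $\alpha>0$. Users have threshold $\gamma>0$ and noise power $\eta\ge0$. If the set of transmitters is $\mathcal T$, then $v\notin\mathcal T$ decodes $u\in\mathcal T$ with probability
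\begin{equation}
\label{eq:link}
e^{-\gamma\eta|u-v|^\alpha}\prod_{z\in\mathcal T\setminus\{u\}}\bigl(1-\xi(z)\bigr),
\qquad
\xi(z)=\frac{\gamma|u-v|^\alpha}{\gamma|u-v|^\alpha+|z-v|^\alpha}.
\end{equation}

As in the symmetric case of~\cite{PET}, all users have the same mean gain to the destination. This describes, for instance, a distant base station or a satellite. Let $\gamma_d$ be its threshold and put $\theta=\gamma_d/(1+\gamma_d)$. When $k$ users transmit, each of them is decoded with probability $P_d(1-\theta)^{k-1}$, where $P_d\in(0,1]$. A decoded packet carries at least a fraction $\theta$ of the received power, so at most $1/\theta$ packets are decoded in a slot. We also allow $\theta=1$, which is a destination with a collision channel and erasures. Define
\begin{equation}
T(x)=P_d\,x\,e^{-\theta x},
\qquad
\lambda^*=\max_{x\ge0}T(x)=T(1/\theta)=\frac{P_d}{e\theta}.
\end{equation}
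This is the throughput of optimally controlled ALOHA quoted in Section~\ref{sec:intro}. Without relaying, $N$ saturated users have aggregate throughput $NqP_d(1-q\theta)^{N-1}$. Its maximum over $N$ tends to $\lambda^*$ as $q\to0$, while for fixed $q$ it decays exponentially in $N$.

\section{Analysis}
\label{sec:analysis}

We begin with an upper bound and with estimates that are common to both rules. We then treat one cell, many cells, the critical exponent, and the unstable cases.

\subsection{An upper bound}

\begin{proposition}
\label{pr:upper}
Let $N=\infty$ or $\lambda/N\le q$. If the network is stable under some relaying rule, then $\lambda\le e^{\theta q}\lambda^*$.
\end{proposition}

\begin{proof}
Let $N<\infty$. Given the past, the users transmit independently with probabilities $p_i\le q$. The expected number of deliveries in the slot is
\[
P_d\sum_ip_i\prod_{j\ne i}(1-\theta p_j)\le e^{\theta q}\,T\Bigl(\sum_ip_i\Bigr)\le e^{\theta q}\lambda^*.
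\]
If $N=\infty$ and $n$ users are backlogged, it is $P_de^{-\theta\lambda}[\lambda(1-q\theta)^n+nq(1-q\theta)^{n-1}]\le e^{\theta q}T(\lambda+nq)$, so the same bound holds. Up to the first return time $\tau$ to the empty state, the numbers of arrivals and deliveries are equal. Wald's identity gives $\lambda\E\tau\le e^{\theta q}\lambda^*\E\tau$.
\end{proof}

\subsection{The merging of the queues}
\label{sec:merge}

In Sections~\ref{sec:merge}--\ref{sec:crit} we assume that $\alpha\ge d$ and $\lambda\le1/\theta$. The letter $C$ denotes positive constants that depend only on $d,\alpha,\gamma,\eta,\theta$ and may change from line to line. Let $\mu_j$ be the mass of cell $j$ and let $\zeta=\max_j|M\mu_j-1|$. Then $\zeta=0$ if $N=\infty$ or $M=1$, and $\zeta\to0$ as $N\to\infty$ with $M$ fixed. We assume $\zeta\le1$.

We fix an arbitrary state and consider one slot. Expectations are conditional on this state, and a prime marks the value of a quantity in the next slot. Let $S$ be the set of backlogged users, let $n=|S|$, and let $\A$ be the set of arrival positions in the slot. Every moment of $|\A|$ is bounded in terms of $\theta$.

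The \emph{level} $\ell(u)$ of $u\in S$ is the least $k$ such that $u$ is the oldest backlogged user in its $k$-cube. Users of level $0$ are called \emph{roots}, and each non-empty cell has exactly one. The \emph{parent} of a non-root $u$ is the oldest backlogged user in its $(\ell(u)-1)$-cube. The parent of $u$ and the root of its cell are eligible for its packets under both rules. Levels have two useful properties.
\begin{enumerate}
\item[(P1)] A $k$-cube contains at most one user of level at most $k$, because such a user is the oldest in that cube.
\item[(P2)] The level of a user cannot increase while the user stays backlogged, because the set of older users can only shrink.
\end{enumerate}

Let $b=2^{1/20}$. Give a non-root $u$ the weight $w_u=b^{\ell(u)}$, and give each root the weight $0$. Let $W_j$ be the total weight in cell $j$ and let $W=\sum_jW_j$. Every non-root has weight at least one, so
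\begin{equation}
\label{eq:n}
n\le M+W.
\end{equation}
Everything in this subsection holds, with the same proofs, when $b$ is replaced by $b^2$.

To measure interference, put
\[
h_k(y,z)=\min\Bigl\{1,\Bigl(\frac{s_k}{|y-z|}\Bigr)^{\alpha}\Bigr\},
\qquad
I_k(y)=\sum_{z\in S}h_k(y,z),
\qquad
H(n)=\begin{cases}1,&\alpha>d,\\ \ln(e+n),&\alpha=d,\end{cases}
\]
with $h_k(y,y)=1$.

\begin{lemma}
\label{le:pack}
If a finite set $F$ has at most one point in each $k$-cube, then $\sum_{z\in F}h_k(y,z)\le CH(|F|)$ for every $y$. Moreover, $\int h_0(y,z)\,\mu(dz)\le CH(M)/M$.
\end{lemma}

\begin{proof}
A ball of radius $ts_k$ meets at most $(2t+2)^d$ of the $k$-cubes. Hence, if the $i$-th nearest point of $F$ is at distance $ts_k$ from $y$, then $i\le(2t+2)^d$. This point contributes
\[
\min\{1,t^{-\alpha}\}\le\Bigl(\frac4{2t+2}\Bigr)^\alpha\le4^\alpha i^{-\alpha/d}.
\]
Summing over $i$ gives the first claim. For the second, draw one point from each cell of positive mass, according to $\mu$ conditioned on that cell. Apply the first claim, take expectations, and use $\mu_j\le2/M$.
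\end{proof}

\begin{lemma}
\label{le:link}
Let $v\in S$ and let $u\ne v$ be a user, backlogged or not, in the same $k$-cube. Let $p(u,v)$ be the probability that $v$ is silent and decodes $u$, given that $u$ transmits. Then
\[
p(u,v)\ge\sigma\,(1-q)^{CI_k(u)}
\qquad\text{and}\qquad
1-p(u,v)\le\frac{CH(M)}M+CqI_k(u),
\]
where $\sigma=e^{-C/M}\bigl(1-C\lambda H(M)/M\bigr)^+$.
\end{lemma}

\begin{proof}
Since $\xi(v)=1$, the probability that $v$ is silent is $1-q\xi(v)$. Averaging (\ref{eq:link}) over the transmitters therefore gives
\[
p(u,v)=e^{-\gamma\eta|u-v|^\alpha}\cdot\prod_{z\in S\setminus\{u\}}\bigl(1-q\xi(z)\bigr)\cdot\E\prod_{z\in\A\setminus(S\cup\{u\})}\bigl(1-\xi(z)\bigr).
\]
We have $|u-v|\le\sqrt d\,s_k$. If $|z-u|\ge2\sqrt d\,s_k$, then $|z-v|\ge|z-u|/2$. Otherwise $h_k(u,z)\ge(2\sqrt d)^{-\alpha}$. In both cases $\xi(z)\le Ch_k(u,z)\le Ch_0(u,z)$.

The first factor is at least $e^{-C/M}$, because $m^{-\alpha}\le1/M$. The third factor is at least $1-\lambda\int\xi\,d\mu\ge1-C\lambda H(M)/M$, by Lemma~\ref{le:pack}. The second factor is at least $(1-q)^{CI_k(u)}$, because $1-q\xi\ge(1-q)^\xi$ for $\xi\in[0,1]$. It is also at least $1-CqI_k(u)$. Both claims follow.
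\end{proof}

The link from a user to its parent may be almost completely blocked. The next lemma shows that, after weighting, the blocked users can be charged to the users that block them. Define
\[
Y=\sum_{u\text{ non-root}}w_u\,\one\{u\text{ transmits and its parent decodes it}\}.
\]

\begin{lemma}
\label{le:key}
In every state, $\E Y\ge q\,\sigma\,(1-q)^{CH(n)}\,W$.
\end{lemma}

\begin{proof}
We may assume that $W>0$. Split the sum
\[
\sum_uw_uI_{\ell(u)}(u)=\sum_{u}\sum_{z\in S}w_u\,h_{\ell(u)}(u,z)
\]
according to the level of $z$. By (P1) and Lemma~\ref{le:pack}, the terms with $\ell(z)\le\ell(u)$ contribute at most $CH(n)W$. For the other terms we fix $z$ and apply (P1) and Lemma~\ref{le:pack} to the users $u$ of each level. These terms contribute
\[
\sum_{z\text{ non-root}}\ \sum_{k=1}^{\ell(z)-1}b^k\sum_{u:\,\ell(u)=k}h_k(u,z)
\le CH(n)\sum_{z\text{ non-root}}\frac{b^{\ell(z)}}{b-1}\le CH(n)W.
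\]
So the average of $I_{\ell(u)}(u)$ with weights $w_u/W$ is at most $CH(n)$.

A non-root $u$ and its parent share an $(\ell(u)-1)$-cube, and $h_{k-1}\le2^\alpha h_k$. Lemma~\ref{le:link} gives
\[
\E Y\ge q\sigma\sum_uw_u(1-q)^{CI_{\ell(u)}(u)}.
\]
The claim follows from Jensen's inequality.
\end{proof}

We now give each user a \emph{depth}, which bounds the weighted work needed to bring one of its packets to the root:
\[
D(u)=\sum_{\substack{v\in S\text{ in the cell of }u\\ v=u\text{ or }v\text{ older than }u}}w_v\quad\text{(seniority rule)},
\qquad
D(u)=\sum_{k=1}^{\ell(u)}b^k\quad\text{(ancestor rule)}.
\]
Roots have depth $0$. The depth of a packet is the depth of the user that holds it. Let $\Phi$ be the sum of the depths of all packets. Let $X$ be the sum of the depths, in the next slot, of the packets that arrive in this slot and are not delivered in it.

\begin{lemma}
\label{le:pot}
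Under both rules, $\Phi'\le\Phi-Y+X$. Put $\delta=\bigl(H(M)(q+1/M)\bigr)^{3/4}$. Under the seniority rule,
\begin{equation}
\label{eq:Xsen}
\E X\le\frac{\lambda(1+\zeta)}MW+C\lambda\delta\Bigl(1+\frac WM\Bigr)^{7/8},
\qquad
\E X^2\le C(1+W^2).
\end{equation}
Under the ancestor rule with $N=\infty$,
\begin{equation}
\label{eq:Xanc}
\E X\le C\lambda\delta\Bigl(1+\frac WM\Bigr)^{7/8}.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Old packets.} If $v$ is eligible for a backlogged sender $u$, then $D(v)\le D(u)-w_u$. For the seniority rule this is immediate. For the ancestor rule, $v\neq u$ is the oldest user in a $k$-cube that contains $u$, so $\ell(v)\le k<\ell(u)$. Also $D(u)\ge w_u$. If the parent of $u$ decodes a packet of $u$, then this packet is either delivered or moved to an eligible user. In both cases its contribution to $\Phi$ falls by at least $w_u$. No move increases the depth of a packet. By (P2), $D'(v)\le D(v)$ for each user $v$ that stays backlogged. This proves $\Phi'\le\Phi-Y+X$.

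\emph{New packets.} For $y\in\A$, let $a_y$ be the number of arrivals in the cell of $y$. Let $\ell^*_y$ be the least $k$ such that the $k$-cube of $y$ contains no other point of $S\cup\A$. Let $E_y$ be the event that $y\notin S$ and that its packet is held by a non-root in the next slot. Put
\[
R=\sum_{y\in\A}a_y\,b^{\ell^*_y}\,\one_{E_y}.
\]
If $y\notin S$ becomes a backlogged non-root, then $E_y$ occurs and the level of $y$ is at most $\ell_y^*$. Under the seniority rule, a new packet in cell $j$ therefore has depth at most $W_j'\le W_j+\sum_yb^{\ell^*_y}\one_{E_y}$, where the sum is over the arrivals in cell $j$. Writing $j(y)$ for the cell of $y$, we obtain
\begin{equation}
\label{eq:XR}
X\le\sum_{y\in\A}W_{j(y)}+R.
\end{equation}
Under the ancestor rule with $N=\infty$, we have $\A\cap S=\emptyset$ almost surely. An undelivered packet of $y\in\A$ ends at $y$ or at an eligible user, and either has level at most $\ell_y^*$. Its depth is zero unless $E_y$ occurs. Thus $X\le CR$.

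\emph{The mean of $R$.} Let $\widetilde\PP$ be the law of a slot with arrival set $\A\cup\{y\}$, where $y$ has distribution $\mu$ and is independent of $\A$. Then
\begin{equation}
\label{eq:mecke}
\E R=\lambda\,\widetilde\E\bigl[a_y\,b^{\ell_y^*}\,\one_{E_y}\bigr].
\end{equation}
For $N=\infty$ this is the Mecke formula~\cite{LP}. For $N<\infty$ it follows by conditioning on an arrival at each user. We bound the three factors separately.

First, $a_y\le1+|\A|$, so $\widetilde\E a_y^8\le C$.

Second, if a $k$-cube $Q$ contains a user $z$, then $\mu(Q\setminus\{z\})\le(2s_k)^d$. This is clear for $N=\infty$. For $N<\infty$, a cube with two users has $s_k>N^{-1/d}$, and then it contains at most $(s_kN^{1/d}+1)^d\le(2s_k)^dN$ users. A union bound over $z\in S\cup\A$, together with (\ref{eq:n}), gives
\[
\widetilde\PP(\ell_y^*>k)\le(n+\lambda)(2s_k)^d\le C(1+W/M)\,2^{-k}.
\]
Since $b^8<2$, and also $(b^2)^8<2$, we get $\widetilde\E\,b^{8\ell_y^*}\le C(1+W/M)$.

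Third, suppose that the cell of $y$ has a root and that the root decodes $y$. The root is then silent, so it is still the root in the next slot, and the packet is delivered or goes to the root. Hence $E_y$ does not occur. If the cell has no root, $E_y$ requires a second arrival in the cell, which has probability at most $2\lambda/M$. By Lemma~\ref{le:link} with $k=0$, Lemma~\ref{le:pack} and (\ref{eq:n}),
\[
\widetilde\PP(E_y)\le\frac{CH(M)}M+Cq\int I_0\,d\mu\le\frac{CH(M)(1+qn)}M\le C\delta^{4/3}\Bigl(1+\frac WM\Bigr).
\]

H\"older's inequality with exponents $8$, $8$ and $4/3$ now gives $\E R\le C\lambda\delta(1+W/M)^{7/8}$. The first sum in (\ref{eq:XR}) has mean $\lambda\sum_j\mu_jW_j\le\lambda(1+\zeta)W/M$. This proves both bounds on $\E X$.

Finally, (\ref{eq:XR}) and the Cauchy--Schwarz inequality give $X^2\le2|\A|^2W^2+2|\A|^3\sum_{y\in\A}b^{2\ell_y^*}$. As in (\ref{eq:mecke}), the mean of the last term is at most $2\lambda\widetilde\E[(1+|\A|)^3b^{2\ell^*_y}]$. By the Cauchy--Schwarz inequality and the moment bounds above, this is at most $C(1+W)$.
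\end{proof}

\subsection{A stability criterion}

The function $\Phi$ ignores the packets held by roots. To account for them, let $L_j$ be the number of packets in cell $j$ and put
\[
L=\sum_jL_j,\qquad \Delta_j=L_j'-L_j,\qquad V=\Bigl(1+\sum_jL_j^2\Bigr)^{1/2}.
\]
Then $V-1\le L\le\sqrt M\,V$. Packets never change cells, so $|V'-V|\le\sum_j|\Delta_j|\le|\A|+1/\theta$. From $V'-V\le(V'^2-V^2)/(2V)$ we obtain
\begin{equation}
\label{eq:V}
\E[V'-V]\le\sum_j\frac{L_j}V\,\E\Delta_j+\frac CV.
\end{equation}
For constants $K,A>0$, define the Lyapunov function $U$ and a bound $Z$ on its increment by
\[
U=KV+A\Phi,\qquad Z=K(V'-V)+A(X-Y).
\]
By Lemma~\ref{le:pot}, $0\le U'\le U+Z$. We write $\widehat W,\widehat\Phi,\widehat X,\widehat Y$ for the quantities defined with $b^2$ in place of $b$. In particular $\widehat W=\sum_uw_u^2$.

\begin{lemma}
\label{le:crit}
Let $c_1,c_2>0$.
\begin{enumerate}
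\item[(a)] Under either rule, if $\E Z\le-c_1+c_2/V$ in every state, then the network is stable.
\item[(b)] Under the seniority rule, suppose that in every state
\[
\E Z\le-c_1(1+W)+c_2/V
\qquad\text{and}\qquad
\E[\widehat X-\widehat Y]\le-c_1\widehat W+c_2.
\]
Then the network is stable and $\overline Q\le B$, where $B<\infty$ depends only on $c_1,c_2,K,A,M$ and $d,\alpha,\gamma,\eta,\theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Sum the inequality over the first $t$ slots and use $U\ge0$. This gives
\[
\liminf_{t\to\infty}\frac1t\sum_{s\le t}\E\frac1{V(s)}\ge\frac{c_1}{c_2}.
\]
Since $1/V\le\one\{L\le r\}+\sqrt M/r$, there is an integer $r$ with $\liminf_tt^{-1}\sum_{s\le t}\PP(L(s)\le r)>0$.

Start from any state with $L\le r$. Consider the event that in each of the next $r$ slots no packet arrives and, unless the network is empty, exactly one user transmits and the destination decodes it. Its probability is bounded below uniformly over such states, and it leaves the network empty. So the expected number of visits to the empty state grows linearly in $t$. These visits form a renewal process, and the elementary renewal theorem shows that the mean return time is finite.

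(b) Stability follows from (a). Let $\overline C$ denote constants with the dependence allowed for $B$. By (\ref{eq:Xsen}) and $0\le Y\le W$, we have $\E Z^2\le\overline C(1+W^2)$. Since $D(u)\le W$, we have $\Phi\le LW$, and so $U/V\le\overline C(1+W)$. Therefore
\begin{equation}
\label{eq:U2}
\E[U'^2-U^2]\le2U\,\E Z+\E Z^2\le-2c_1KV-2c_1A\Phi W+\overline C(1+W^2).
\end{equation}
By the definition of $D$, we have $W_j^2\le2\sum_uw_uD(u)$, where the sum is over cell $j$. Also $\sum_{u\in S}D(u)\le\Phi$, because every backlogged user holds a packet. Hence, for any $\omega>0$,
\[
W^2\le2M\sum_{u\in S}w_uD(u)\le M\sum_{u\in S}\Bigl(\omega D(u)^2+\frac{w_u^2}\omega\Bigr)\le M\omega\,\Phi W+\frac M\omega\,\widehat W.
\]
Choose $\omega$ so small that the term in $\Phi W$ is absorbed in (\ref{eq:U2}). Then
\[
\E[U'^2-U^2]\le-2c_1KV+\overline C(1+\widehat W).
\]
By Lemma~\ref{le:pot} for $b^2$ and the second hypothesis, the non-negative function $U^2+(\overline C/c_1)\widehat\Phi$ has drift at most $\overline C(1+c_2/c_1)-2c_1KV$. Summing over slots bounds the time average of $\E V$. The claim follows from $L\le\sqrt M\,V$.
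\end{proof}

\subsection{One-cell case}

With a single cell the users do not need to know their locations, except to break ties, and $q$ does not need to be tuned.

\begin{theorem}
\label{th:one}
Let $\alpha>d$ and $q\in(0,1)$. There are $\lambda_0>0$ and $B<\infty$ such that the seniority rule with $M=1$ is stable, with $\overline Q\le B$, for all $\lambda\le\lambda_0$ and all $N\le\infty$.
\end{theorem}

\begin{proof}
Here $H=1$, $\zeta=0$ and $\delta\le2$, and $\sigma$ is bounded away from zero for small $\lambda$. By Lemmas~\ref{le:key} and~\ref{le:pot} there is $c_0>0$, independent of $N$ and $\lambda$, such that for small $\lambda$
\[
\E[X-Y]\le-c_0W+C\lambda(1+W).
\]
The same holds with hats.

Let $\kappa=qP_d/2$ and $\lambda\le1/2$. If $n=1$, a packet is delivered with probability at least $qP_d(1-\lambda)\ge\kappa$. If $n\ge2$, then $W\ge1$. So $\E\Delta_1\le\lambda-\kappa+\kappa W$ in every non-empty state. By (\ref{eq:V}) and $1-1/V\le L/V\le1$,
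\[
\E[V'-V]\le\lambda-\kappa+\kappa W+C/V
\]
in every state. With $K=1$ and $A=2\kappa/c_0$ we get
\[
\E Z\le-\bigl(\kappa-\lambda-AC\lambda\bigr)(1+W)+C/V.
\]
For small $\lambda_0$, Lemma~\ref{le:crit}(b) applies with constants that do not depend on $N$ or on $\lambda\le\lambda_0$.
\end{proof}

\subsection{$M$-cell case}

We now choose the number of cells so that the roots and the new packets together offer the optimum load $1/\theta$ when $\lambda=\lambda^*$. Put
\begin{equation}
\label{eq:M}
g=\frac1\theta-\lambda^*=\frac{1-P_d/e}\theta,
\qquad
M=\bigl\lceil(g/q)^{1/d}\bigr\rceil^d.
\end{equation}
Then $g\le Mq\le C$, and $Mq\to g$ as $q\to0$. Note also that $g\ge(1-1/e)/\theta$ and $\lambda^*/g\le1/(e-1)<0.59$.

\begin{theorem}
\label{th:main}
Let $\alpha>d$ and $0<\varepsilon<\lambda^*$. For every sufficiently small $q$ there are $N_0,B<\infty$ such that the seniority rule with the cells (\ref{eq:M}) is stable, with $\overline Q\le B$, for all $\lambda\le\lambda^*-\varepsilon$ and all $N_0\le N\le\infty$.
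\end{theorem}

We first bound the drift of $V$. The bound holds for both rules and does not involve $\alpha$.

\begin{lemma}
\label{le:V}
Let $0<\varepsilon<\lambda^*$ and let $M$ be given by (\ref{eq:M}). There is $C_1>0$, depending only on $d$ and $\theta$, such that for all small $q$, all $N\ge N_0(q,\varepsilon)$ and all $\lambda\le\lambda^*-\varepsilon$,
\[
M\,\E[V'-V]\le-\frac\varepsilon4+C_1\sqrt M\min\{1,qW\}+\frac{CM}V.
\]
\end{lemma}

\begin{proof}
For $N=\infty$ read $\lambda/N$ as $0$ and $(1-\lambda\theta/N)^N$ as $e^{-\lambda\theta}$. Take $N$ so large that $\lambda/N\le q$. A cell $j$ with $n_j\ge1$ backlogged users makes on average
\[
\lambda\mu_j+n_j(q-\lambda/N)\ge\lambda\mu_j+q-\lambda/N
\]
transmissions. Put $\pi=P_d(1-\lambda\theta/N)^N(1-q\theta)^M$. By (\ref{eq:n}), the destination decodes a given transmission with probability at least
\[
P_d(1-\lambda\theta/N)^N(1-q\theta)^n\ge\pi\bigl(1-\min\{1,qW\}\bigr).
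\]
Hence every non-empty cell satisfies
\[
M\,\E\Delta_j\le\bigl[\lambda M\mu_j-M(\lambda\mu_j+q-\lambda/N)\pi\bigr]+C_1\min\{1,qW\}.
\]
Let $N\to\infty$ and then $q\to0$. The bracket tends to $\lambda-T(\lambda+g)$, uniformly in $j$ and in $\lambda\le\lambda^*$.

We have $T(\lambda^*+g)=\lambda^*$. For $x\ge g$ the derivative of $T$ is $P_d(1-\theta x)e^{-\theta x}\le1/e$. It follows that $\lambda-T(\lambda+g)\le-(\lambda^*-\lambda)/2\le-\varepsilon/2$. So the bracket is at most $-\varepsilon/4$ for small $q$ and large $N$. Insert this in (\ref{eq:V}) and use $1-1/V\le L/V\le\sqrt M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Take $N_0$ so large that Lemma~\ref{le:V} applies and $\zeta\le0.01$. Then $\lambda(1+\zeta)/M\le0.6\,q$. Since $H=1$, we have $\delta\le Cq^{3/4}$, and $\sigma(1-q)^C\to1$ as $q\to0$. Lemmas~\ref{le:key} and~\ref{le:pot} give, for small $q$,
\begin{equation}
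\label{eq:XY}
\E[X-Y]\le0.6\,qW+Cq^{3/4}(1+qW)-0.9\,qW\le-\frac{qW}4+Cq^{3/4}.
\end{equation}
The same holds with hats, which is the second hypothesis of Lemma~\ref{le:crit}(b).

Choose $K=M$ and $A=8C_1\sqrt M$. By Lemma~\ref{le:V} and (\ref{eq:XY}),
\[
\E Z\le-\frac\varepsilon4-C_1\sqrt M\,qW+C\sqrt M\,q^{3/4}+\frac{CM}V.
\]
The third term is $O(q^{1/4})$, so it is at most $\varepsilon/8$ for small $q$. This gives the first hypothesis. The constants do not depend on $N$ or $\lambda$, and the theorem follows.
\end{proof}

\subsection{The critical exponent}
\label{sec:crit}

When $\alpha=d$, the unblocked share of the weight guaranteed by Lemma~\ref{le:key} decays like a small power of $n$. The ancestor rule compensates for this, because by (\ref{eq:Xanc}) the depth that it gives to new packets is sublinear in $W$.

\begin{theorem}
\label{th:crit}
Let $\alpha=d$, $N=\infty$ and $0<\varepsilon<\lambda^*$. For every sufficiently small $q$, the ancestor rule with the cells (\ref{eq:M}) is stable for all $\lambda\le\lambda^*-\varepsilon$.
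\end{theorem}

\begin{proof}
Put $x=qW$. By (\ref{eq:n}), $e+n\le C(1+x)/q$. For $q\le1/2$ we have $1-q\ge e^{-2q}$, and so
\[
(1-q)^{CH(n)}\ge(e+n)^{-2Cq}\ge(q/C)^{2Cq}(1+x)^{-2Cq}.
\]
As $q\to0$, both $(q/C)^{2Cq}$ and $\sigma$ tend to $1$. For small $q$, Lemma~\ref{le:key} therefore gives $\E Y\ge\frac12x(1+x)^{-1/8}$ in every state.

By (\ref{eq:Xanc}), $\E X\le C\delta(1+x)^{7/8}$, where now $\delta=O\bigl((q\ln(1/q))^{3/4}\bigr)$. For small $q$,
\[
\E[X-Y]\le\frac{C\delta(1+x)-x/2}{(1+x)^{1/8}}\le C\delta-\frac{x}{4(1+x)}\le C\delta-\frac18\min\{1,x\}.
\]
Choose $K=M$ and $A=8C_1\sqrt M$ again. With Lemma~\ref{le:V}, the terms in $\min\{1,x\}$ cancel, and
\[
\E Z\le-\frac\varepsilon4+C\sqrt M\,\delta+\frac{CM}V.
\]
Since $\sqrt M\,\delta\to0$ as $q\to0$, Lemma~\ref{le:crit}(a) applies.
\end{proof}

\subsection{The unstable cases}

In this subsection the network may also contain finitely many \emph{dedicated relays} at fixed points of $\mathbb R^d$. They receive over the same channel as the users, and they may store any packet that they decode. They may transmit with any power and under any causal policy.

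\begin{theorem}
\label{th:unstable}
Let $N=\infty$, $\lambda>0$ and $q\in(0,1)$, and allow any finite number of dedicated relays, possibly zero. Suppose that
\begin{enumerate}
\item[(a)] only the dedicated relays may take over packets, or
\item[(b)] $\alpha<d$.
\end{enumerate}
Then under every relaying rule, with positive probability, the network never empties again and delivers only $o(t)$ packets in the first $t$ slots. In particular it is not stable.
\end{theorem}

\begin{proof}
In this proof the constants $c,C>0$ may depend on all parameters of the network. Number the users in order of arrival, breaking ties at random. Their positions $x_1,x_2,\dots$ are independent and uniform. They are independent of the process $J(t)$ that counts the arrivals in slots $1,\dots,t$. Choose $\rho\in(0,1/\alpha)$, and in case (b) choose it so that also $\rho>1/d$.

\emph{Few users have a short link.} Call a user $j\le k$ \emph{$k$-exposed} if it is within distance $j^{-\rho}$ of a dedicated relay. In case (b), also call it $k$-exposed if $|x_i-x_j|<\max\{i,j\}^{-\rho}$ for some $i\le k$ with $i\ne j$. A $k$-exposed user is $(k+1)$-exposed.

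Let $F_k$ be the number of $k$-exposed users. Its mean is at most $C\sum_{j\le k}j^{-\rho d}$ in case (a), and at most $C\sum_{j\le k}j^{1-\rho d}$ in case (b). In both cases $\E F_k=O(k^{1-\nu})$ for some $\nu>0$. Apply Markov's inequality and the Borel--Cantelli lemma along the powers of two. Since $F_k$ is non-decreasing, $F_k/k\to0$ almost surely. So the event
\[
G=\{F_k\le k/2\text{ for all }k\ge k_0\}
\]
has probability tending to one as $k_0\to\infty$.

\emph{The other users are never heard.} Condition on $J(1)=k_0$, which has positive probability and is independent of $G$. Call slot $t$ \emph{exceptional} if a user that is not $J(t)$-exposed is decoded in that slot by the destination, by a dedicated relay or, in case (b), by another user. Let $\tau$ be the first exceptional slot.

Condition further on all positions and arrival times, and suppose that $G$ holds. Put $k=J(t)$. If $\tau\ge t$, each of the at least $k/2$ users that are not $k$-exposed still holds its own packet in slot $t$. These users transmit independently, each with probability at least $q$.

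Every link from such a user to a dedicated relay, or in case (b) to another user, has length at least $k^{-\rho}$. All users are within a fixed distance of its receiver. Hence $\xi(z)\ge ck^{-\rho\alpha}$ in (\ref{eq:link}) for every user $z$. Transmissions of the dedicated relays only add interference. So the link succeeds with probability at most
\[
\bigl(1-qck^{-\rho\alpha}\bigr)^{k/2-2}\le C\exp\bigl(-ck^{1-\rho\alpha}\bigr).
\]
A link to the destination succeeds with probability at most $(1-q\theta)^{k/2-1}$, which obeys the same bound. There are at most $Ck^2$ links, so the conditional probability of $\tau=t$ is at most $f(J(t))$, where $f(k)=Ck^2\exp(-ck^{1-\rho\alpha})$.

The expected number of slots with $J(t)=k$ is at most $(1-e^{-\lambda})^{-1}$. Therefore
\[
\PP\bigl(G,\ \tau<\infty\mid J(1)=k_0\bigr)\le\frac1{1-e^{-\lambda}}\sum_{k\ge k_0}f(k),
\]
which tends to zero as $k_0\to\infty$, because $\rho\alpha<1$.

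For large $k_0$, the event $\{J(1)=k_0\}\cap G\cap\{\tau=\infty\}$ thus has positive probability. On it, at least $J(t)/2$ packets remain after each slot $t$. At most $F_{J(t)}$ packets have been delivered by then, and this is $o(t)$ almost surely.
\end{proof}

Proposition~\ref{pr:upper} and Theorems~\ref{th:main}, \ref{th:crit} and~\ref{th:unstable} combine into the following statement.

\begin{corollary}
Let $N=\infty$, with no dedicated relays. Let $\lambda_c(q)$ be the supremum of the arrival rates at which some relaying rule is stable, or zero if there is no such rate. Then
\[
\lim_{q\to0}\lambda_c(q)=
\begin{cases}
\dfrac{P_d}{e\theta},&\alpha\ge d,\\[2mm]
0,&\alpha<d.
\end{cases}
\]
\end{corollary}

\section{Numerical Results}
\label{sec:num}

We evaluate the formulas for a planar network with parameters from~\cite{PET}: the destination is $130$ m away, $\alpha=4$, the transmit power is $1$ mW and the noise power is $10^{-11}$ W. Then $P_d=e^{-2.8561\gamma_d}$. Table~\ref{tab} compares the saturated throughput without relaying, which tends to $T(Nq)$ as $q\to0$ with $Nq$ fixed, with the limit $\lambda^*$ of Theorem~\ref{th:main}. Without relaying the throughput falls by orders of magnitude as $Nq$ grows. With the seniority rule, one small value of $q$ gives nearly $\lambda^*$ for all large $N$. The entries are limits of closed-form expressions and not simulation results.

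\begin{table}[ht]
\centering
\begin{tabular}{ccccc}
\hline
$\gamma_d$ & $P_d$ & no relaying, $Nq=10$ & no relaying, $Nq=30$ & seniority rule, $\lambda^*$\\
\hline
$0.5$ & $0.240$ & $8.6\times10^{-2}$ & $3.3\times10^{-4}$ & $0.265$\\
$0.8$ & $0.102$ & $1.2\times10^{-2}$ & $4.9\times10^{-6}$ & $0.084$\\
$1.2$ & $0.032$ & $1.4\times10^{-3}$ & $7.6\times10^{-8}$ & $0.022$\\
\hline
\end{tabular}
\caption{Aggregate throughput in packets per slot, in the limit $q\to0$.}
\label{tab}
\end{table}

\section{Conclusions}
\label{sec:concl}

We studied random access with a fixed transmission probability, for uniformly placed users with equal mean gains to the destination. If $\alpha>d$, the collapse of the throughput beyond the optimum number of users can be removed by relaying alone. Older backlogged users absorb the queues of younger ones, and for small $q$ the network supports nearly the throughput of optimally controlled ALOHA, with a mean backlog that stays bounded as the population grows. For an infinite population, finitely many dedicated relays cannot achieve this, and neither can any relaying rule when $\alpha<d$.

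The results rely on the power law $r^{-\alpha}$ holding down to the smallest distances between users, and on ideal acknowledgements. We have not optimized the constants, and the theorems do not certify a particular practical value of $q$. We do not know whether the seniority rule is stable at $\alpha=d$. It would also be interesting to find the maximum stable throughput when the users have unequal gains to the destination, since relaying can then also move packets to better links.

\end{document}
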